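\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bg}{\boldsymbol{g}}

\begin{document}

\title{Short-Molecule DNA Storage\\ with a Memory-Limited Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much information can be retrieved from a pool of at most $M$ short DNA molecules of $n$ types by a decoder that makes one pass over $K=\Theta(M)$ noiseless reads, keeps $S\geq\log^3M$ nats of memory, and writes the message in order on a write-only tape. The answer is governed by $T=KS/n^2$. If $T\geq\log^{24}M$ and $S\leq n\log(K+1)$, the optimal log-cardinality is $\frac n2\log\frac{T}{\log T}+O(n)$. If $T\to0$, it is $(1+o(1))\,n\sqrt{T\log(1/T)}$. Both converse bounds hold for every codebook and every fixed error probability below one. They limit how far the count-and-sort decoder of Tamir, Weinberger and Guill\'en i F\`abregas can be simplified. Every code with the optimal scaling needs memory $n^{1-o(1)}$ for one-pass decoding, and every code within $O(n)$ nats of the optimum needs memory $\Omega(n\log M)$, which is the order of the entire count vector.
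\end{abstract}

\section{Introduction}

A DNA storage system keeps data in an unordered pool of molecules and retrieves it by sequencing molecules drawn at random \cite{church,monograph}. In the shuffling-sampling model, the pool holds $M$ strings of length $L=\beta\log M$ over an alphabet $\calA$, and the decoder receives $K=\xi M$ independent draws. There are $n=|\calA|^L=M^\gamma$ molecule types, where $\gamma=\beta\log|\calA|$. In the \emph{short molecule regime} $\gamma<1$, the capacity per nucleotide is zero \cite{models}, and the message is carried by the frequencies of the types.

Shomorony and Heckel \cite[Conjecture 4]{monograph} conjectured that the optimal log-cardinality in this regime is asymptotic to
\begin{equation}\label{eq:known}
\frac{1-\gamma}{2}\,n\log M .
\end{equation}
Gerzon, Shomorony and Weinberger \cite{gerzon} proved the converse, and achievability for $\gamma>\frac12$. Tamir, Weinberger and Guill\'en i F\`abregas \cite{source} proved achievability for all $\gamma<1$. They also showed that a very simple decoder can suffice. Their \emph{partition codes} are decoded by counting the reads of each type and sorting the counts, and they approach \eqref{eq:known} for $\gamma>\frac13$. Su, Wang and Guruswami \cite{su} later gave a low-complexity scheme for all $\gamma<1$.

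These decoders are fast, but each of them stores the whole count vector, which takes $\Theta(n\log M)$ bits. It is natural to ask whether a better code would let the decoder release the message gradually, as the reads arrive, and work with far less memory. The length of the message is no obstacle, since released bits need not be remembered. We prove that no code allows this without a loss in log-cardinality, and we determine the loss.

Let the decoder have $S\geq\log^3M$ nats of memory, and let $T=KS/n^2$. Our first result is that the optimal log-cardinality equals
\begin{equation}\label{eq:first}
\frac n2\log\frac{T}{\log T}+O(n)
\end{equation}
whenever $T\geq\log^{24}M$ and $S\leq n\log(K+1)$. Memory beyond $n\log(K+1)$ is of no use. Formula \eqref{eq:first} determines the memory needed for a given log-cardinality up to a constant factor. The main work is in the converse, and particularly in the factor $\log T$. That factor is the size of a counter, and the converse shows that no codebook and no joint compression of the counters can avoid it. The bound remains true if the decoder writes up to $n\sqrt T$ bits in any format and an unrestricted party finishes the decoding.

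Our second result concerns smaller memories, for which $T\to0$. The optimal log-cardinality is then no longer proportional to $n$, and we find it with its exact constant:
\begin{equation}\label{eq:second}
(1+o(1))\sqrt{KS\log\frac{n^2}{KS}} .
\end{equation}
This result uses the requirement that the message be written in order. It also holds for long molecules when $S=o(M)$.

The closest earlier work on memory is that of Gupta, Guruswami and Singhal \cite{ggs}, whose model of a one-pass decoder with a write-only tape we adopt. For an ordered binary stream with adversarial errors, they show that $B$ message bits require length $\Omega(B^2/S)$, and that this is nearly attainable. Cutting a computation into blocks and charging $S$ for each boundary goes back to the time--space lower bounds for sorting \cite{borodin,beame}. Logarithmic memory bounds for counting are known for the coin problem \cite{bgw,multipass}, and sample--memory trade-offs are known for distribution testing \cite{dgkr}. Section \ref{sec:compare} explains what we take from these works. Noisy sequencing of short molecules, which we do not treat, is studied in \cite{noisy,concat,su}. We know of no earlier memory lower bound for decoding the shuffling-sampling channel.

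Section \ref{sec:model} defines the problem. Sections \ref{sec:large} and \ref{sec:small} describe two coding schemes and state the corresponding theorems. Sections \ref{sec:proof1} and \ref{sec:proof2} contain the proofs, and Section \ref{sec:summary} lists open questions.

\section{Notation and Problem Formulation}\label{sec:model}

\subsection{Notation}

Logarithms are natural unless a base is shown, $[n]=\{1,\ldots,n\}$, and $x^+=\max\{x,0\}$. Entropy, mutual information and Kullback--Leibler divergence are denoted by $H$, $I$ and $D$. The Poisson probability mass function (PMF) with mean $\mu$ is $P_\mu$.

Limits are taken as $M\to\infty$, and inequalities are claimed for all sufficiently large $M$. A quantity is \emph{negligible} if it is $O(M^{-c})$ for every fixed $c$, uniformly in the other variables. The letter $\eta$ denotes a negligible quantity that may change from line to line. We use the standard bound
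\begin{equation}\label{eq:tail}
\PP[|X-\mu|\geq t]\leq2\exp\left\{-\frac{t^2}{2(\mu+t)}\right\}
\end{equation}
for a Poisson or binomial random variable $X$ with mean $\mu$.

\subsection{Problem Formulation}

The channel is that of \cite{source}. Fix $\gamma>0$ and $\xi>0$, and let $n=M^\gamma$ and $K=\xi M$, both treated as integers. The message $W$ is uniform on $\{0,1\}^B$, so the codebook $\calC_M$ has log-cardinality $B\log2$. The codeword of message $w$ is a nonempty multiset of at most $M$ elements of $[n]$, with empirical PMF $p_w$. Given $W=w$, the reads $Y_1,\ldots,Y_K$ are independent with law $p_w$.

A \emph{decoder with memory $S$} has at most $e^S$ states and a fixed initial state $Z_0$. On receiving the $t$-th read it computes
\begin{equation}
(Z_t,O_t)=f_t(Z_{t-1},Y_t),
\end{equation}
where $Z_t$ is the new state and $O_t$ is a possibly empty binary string. The string is appended to a tape that the decoder cannot read. Decoding succeeds if the final tape $O_1O_2\cdots O_K$ equals $W$.

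The maps $f_t$ are arbitrary. Thus the clock, the description of the codebook, and the computation between consecutive reads are free. Free randomness would not help, since it could be fixed to its best value.

Let $\Psi(M,S,\varepsilon)$ be the largest log-cardinality for which some codebook and some decoder with memory $S$ have average error probability at most $\varepsilon$. Throughout,
\begin{equation}
T=\frac{KS}{n^2}.
\end{equation}
The count vector is a sufficient statistic and takes at most $(K+1)^n$ values. Hence $\Psi(M,S,\varepsilon)$ equals the unconstrained optimum $\Psi(M,\infty,\varepsilon)$ for all $S\geq n\log(K+1)$.

\section{Counting in Groups}\label{sec:large}

Our first scheme divides the types into groups and devotes one interval of reads to each group. Define
\begin{equation}\label{eq:param1}
J=\left\lceil\frac{n\log T}{S}\right\rceil,\qquad
k=\left\lfloor\frac nJ\right\rfloor,\qquad
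\tau=\left\lfloor\frac KJ\right\rfloor,\qquad
q=\left\lfloor\sqrt{\tau/n}\right\rfloor .
\end{equation}
We use $J$ groups of $k$ types and cut the message into $J$ equal pieces. An inner code maps the $j$-th piece to a vector in $\{q,\ldots,2q-1\}^k$, which lists the numbers of copies of the types in group $j$. All inner codewords have the same sum.

During the $j$-th interval of $\tau$ reads, the decoder counts the types of group $j$ modulo $\lfloor T\rfloor$ and ignores the others. It then decodes the $j$-th piece by maximum likelihood, writes it, and clears the counters. The memory used is at most $k\log T\leq S$.

This scheme discards a fraction $1-1/J$ of the reads. Nevertheless, it cannot be improved by more than a constant number of bits per type, as we prove in Section \ref{sec:proof1}.

\begin{theorem}\label{thm:large}
Fix $\gamma\in(0,1)$, $\xi>0$ and $\varepsilon\in(0,1)$. If $\log^3M\leq S\leq n\log(K+1)$ and $T\geq\log^{24}M$, then
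\begin{equation}\label{eq:thm1}
\Psi(M,S,\varepsilon)=\frac n2\log\frac{T}{\log T}+O(n),
\end{equation}
where the implied constant depends only on $\gamma$, $\xi$ and $\varepsilon$. The lower bound is attained with vanishing error probability.

The upper bound also holds, for any finite set of equiprobable messages, if the decoder always writes at most $n\sqrt T$ bits and the message is estimated by an arbitrary function of the tape.
\end{theorem}

The last statement covers decoders that write symbols out of order, together with their addresses, or that revise earlier decisions. Some limit on the tape is needed there, since otherwise the decoder could copy all the reads to it.

\begin{corollary}\label{cor:loss}
Fix $\gamma\in(0,1)$, $\xi>0$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If $S=M^\sigma$ with $\sigma>\max\{0,2\gamma-1\}$, then
\begin{equation}\label{eq:factor}
\lim_{M\to\infty}\frac{\Psi(M,S,\varepsilon)}{n\log M}=\frac{1-\gamma-(\gamma-\sigma)^+}{2}.
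\end{equation}
\item $\Psi(M,\infty,\varepsilon)-\Psi(M,S,\varepsilon)=O(n)$ if and only if $S=\Omega(n\log M)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Taking $S=n\log(K+1)$ in \eqref{eq:thm1} gives $\Psi(M,\infty,\varepsilon)=\frac n2\log\frac Kn+O(n)$. If the conditions of the theorem hold and $T$ is at least a fixed positive power of $M$, then $\log T=\Theta(\log M)$, and so
\begin{equation}
\Psi(M,\infty,\varepsilon)-\Psi(M,S,\varepsilon)=\frac n2\log\frac{n\log M}{S}+O(n).
\end{equation}
Both statements follow, using that $\Psi$ is nondecreasing in $S$.
\end{proof}

In particular, the scaling \eqref{eq:known} requires $S\geq n^{1-o(1)}$.

The theorem also gives a read--memory trade-off for the sorting task of \cite{source}. The partition code with parameter $\rho\in(0,1]$ assigns the types to $\lfloor n^\rho\rfloor$ ordered classes of size $\lfloor n^{1-\rho}\rfloor$. Its log-cardinality is $\rho n\log n-O(n)$, and it is reliable when $\gamma<\frac1{1+2\rho}$ \cite[Theorem 2]{source}.

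\begin{corollary}
Let $\frac1{2+2\rho}<\gamma<\frac1{1+2\rho}$. Suppose that a decoder with memory $S$ writes $O(n\log n)$ bits, such as a sorted list of the types, from which the partition is recovered with probability bounded away from zero. Then $KS=\Omega(n^{2+2\rho}\log n)$.
\end{corollary}

\begin{proof}
For a constant $c>0$, the value $S=cn^{2+2\rho}(\log n)/K$ satisfies the conditions of Theorem \ref{thm:large}. The resulting upper bound is $\rho n\log n+\frac n2\log c+O(n)$, with an implied constant independent of $c$. For small $c$, this is below the log-cardinality of the code.
\end{proof}

\subsection{Comparison with \cite{ggs,bgw,multipass}}\label{sec:compare}

The lower bound of \cite{ggs} runs the decoder on one block of input from many different states. Both of our converse proofs use the same general idea of reusing a small amount of input. For Theorem \ref{thm:large}, however, it is too costly to describe the states. Cutting the reads into $b$ blocks and paying $S$ for each suggests the bound $bS+\frac n2\log\frac K{bn}+O(n)$, which is at best $\frac n2\log T+O(n)$. This misses the factor $\log T$, and with it the second part of Corollary \ref{cor:loss}.

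Braverman, Garg and Woodruff \cite{bgw} proved that computing the majority of $N$ fair bits takes $\Omega(\log N)$ bits of memory. Their information measure also yields direct-sum theorems; see \cite[Theorem 1.4]{multipass}, which treats up to $N^c$ streams for a small $c>0$. These results concern a prescribed function of a prescribed source. A decoder need not estimate any individual count, and it only has to work on a codebook that may be designed for it. We use a dyadic version of the measure of \cite{bgw} to find a time scale about which the state holds only $O(S/\log T)$ nats. Dividing the memory among scales in this way also appears in \cite{bz}.

The new step converts such a scale into a bound on the size of an arbitrary codebook. We draw one database with about $T/\log T$ reads per type and feed the decoder repeated subsamples of it. We show that the correct message is still produced with probability $e^{-O(n)}$. The number of messages is then bounded by the number of distinguishable databases, which is a Shtarkov sum \cite{shtarkov}.

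The subsampling estimate, Lemma \ref{lem:thin}, is an inequality of reverse hypercontractive type \cite{mos}. Such inequalities were used for converse bounds in \cite{lhv,lo}, and repeated subsampling of one data set is studied in adaptive data analysis \cite{blanc}. In both proofs we condition on correct decoding, following the change-of-measure method of \cite{tw}.

\section{Staggered Indexing}\label{sec:small}

When $T\to0$, the first scheme would see less than one read per type. It is then better to use few types in each codeword and to give every molecule an index and a payload, as is done for long molecules \cite{models}.

Let $\ell=\frac12\log(1/T)$, so that $n=e^\ell\sqrt{KS}$. Fix $\delta\in(0,\frac14)$ and a positive integer $h$, and define
\begin{equation}\label{eq:param2}
b=\left\lfloor\frac{(1-\delta)\ell}{\log2}\right\rfloor,\quad
u=\left\lfloor\frac{2S}{h(h+1)\ell}\right\rfloor,\quad
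m=\lceil u\sqrt\ell\,\rceil,\quad
J=\left\lfloor\sqrt{K/u}\right\rfloor-h .
\end{equation}
The message consists of $J$ pieces $w_1,\ldots,w_J$ of $B_0=\lfloor(1-3\delta)hub\rfloor$ bits each. Given binary matrices $A_1,\ldots,A_m$ of size $b\times B_0$, the codeword contains one molecule representing $(j,a,A_aw_j)$ for each $j\in[J]$ and $a\in[m]$. Products are taken modulo $2$.

The reads are divided into slots of length $Ju$. The decoder collects the molecules of piece $j$ during slots $j,\ldots,j+h-1$. It then solves the linear equations for $w_j$ and writes the result. Because the collection periods overlap, the buffers are on average about half full. For large $h$, this gains a factor $\sqrt2$ over collecting one piece at a time. In Section \ref{sec:proof2} we prove that nothing more can be gained.

\begin{theorem}\label{thm:small}
Fix $\gamma>0$, $\xi>0$ and $\varepsilon\in(0,1)$. If $S\geq\log^3M$, $S=o(M)$ and $T\to0$, then
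\begin{equation}
\Psi(M,S,\varepsilon)=(1+o(1))\,n\sqrt{T\log(1/T)} .
\end{equation}
The lower bound is attained with vanishing error probability.
\end{theorem}

For $\gamma\leq1$, the condition $S=o(M)$ follows from $T\to0$. For $S=M^\sigma$ with $0<\sigma<\min\{1,2\gamma-1\}$, the theorem reads
\begin{equation}\label{eq:power}
\Psi(M,S,\varepsilon)=(1+o(1))\sqrt{\xi(2\gamma-1-\sigma)\,M^{1+\sigma}\log M}.
\end{equation}
Equations \eqref{eq:factor} and \eqref{eq:power} show two transitions for short molecules. As $\sigma$ falls below $\gamma$, the leading factor of \eqref{eq:known} decreases linearly. If $\gamma>\frac12$, it reaches zero at $\sigma=2\gamma-1$, and below this point the exponent of $M$ decreases. The coverage depth $\xi$, which is absent from \eqref{eq:known}, then enters the leading constant.

\section{Proof of Theorem \ref{thm:large}}\label{sec:proof1}

\subsection{Achievability}

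We use the parameters \eqref{eq:param1}. The ratio $n(\log T)/S$ is bounded away from zero. This is clear if $S\leq n$, and otherwise it follows from $T\geq K/n$ and $S\leq n\log(K+1)$. Therefore
\begin{equation}
J=\Theta\left(\frac{n\log T}S\right)=O\left(\frac n{\log^2M}\right),\qquad
k=\Omega(\log^2M),\qquad q^2=\Theta\left(\frac T{\log T}\right).
\end{equation}

Let $\calX$ be a largest subset of $\{q,\ldots,2q-1\}^k$ whose members have a common sum $\Sigma$. Then $|\calX|\geq q^k/(kq)$ and $kq\leq\Sigma\leq2kq$. A codeword has $J\Sigma\leq2nq\leq2\sqrt{nK}\leq M$ molecules.

If a group carries $\bx\in\calX$, its $i$-th type is read with probability $x_i/(J\Sigma)$, whatever the other groups carry. Each counter has mean at most $2\tau/(Jk)\leq4T/\log T$. By \eqref{eq:tail}, the probability that any counter wraps around is negligible, so we may analyze exact counts.

Regard all reads outside the group as one symbol. Since $(\sqrt{x_i}-\sqrt{x_i'})^2\geq(x_i-x_i')^2/(8q)$, the Bhattacharyya bound shows that $\bx'$ is at least as likely as the true vector $\bx$ with probability at most
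\begin{equation}
\left(1-\frac{\sum_i(\sqrt{x_i}-\sqrt{x_i'})^2}{2J\Sigma}\right)^{\tau}
\leq\exp\left\{-\frac{\tau\|\bx-\bx'\|_2^2}{32q^2n}\right\}
\leq e^{-\|\bx-\bx'\|_2^2/32}.
\end{equation}
We have $\sum_{z\in\mathbb Z}e^{-z^2/32}\leq1+\sqrt{32\pi}<12$. Draw $2^{B_0}$ inner codewords independently and uniformly from $\calX$, where $B_0=\lfloor\log_2(|\calX|24^{-k})\rfloor$. Their average error probability is at most $2^{B_0}12^k/|\calX|\leq2^{-k}$.

Fix an inner code that meets this bound. The overall error probability is at most $J2^{-k}+\eta\to0$. Since $Jk>n-J$ and $J\log M=O(n)$,
\begin{equation}
\log|\calC_M|=JB_0\log2\geq n\log q-O(n)=\frac n2\log\frac T{\log T}-O(n).
\end{equation}

\subsection{Subsampling a single type}

The rest of this section proves the converse. Put $\Lambda=\log^2M$, and define the typical counts for a mean $\mu$ by
\begin{equation}
\calT(\mu)=\{x\in\mathbb Z_{\geq0}:|x-\mu|\leq\Lambda(1+\sqrt\mu)\}.
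\end{equation}
By \eqref{eq:tail}, $P_\mu(\calT(\mu))\geq1-\eta$. Let $\bar P_\nu$ denote $P_\nu$ conditioned on $\calT(\nu)$.

\begin{lemma}\label{lem:thin}
There is an absolute constant $C_0$ with the following property. Let $\mu>0$ and $\nu\geq\Lambda^6(\mu+\Lambda^2)$. Let $G\sim\bar P_\nu$, and let $R(\cdot|g)$ be the binomial PMF with parameters $g$ and $\mu/\nu$. For every $f:\mathbb Z_{\geq0}\to[0,1]$ and every PMF $Q$ on $\calT(\mu)$,
\begin{equation}\label{eq:thin}
\E\log\sum_xR(x|G)f(x)\geq\E_Q\log f-\left(1+C_0\frac{\mu+\Lambda^2}{\nu}\right)D(Q\|P_\mu)-\eta .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $f>0$ on the support of $Q$. Write $D=D(Q\|P_\mu)$, $a=\Lambda(1+\sqrt\mu)$ and $r(x,g)=R(x|g)/P_\mu(x)$. Below, $x\in\calT(\mu)$ and $g\in\calT(\nu)$. The assumption gives $a\leq\sqrt{2\nu}/\Lambda^2$, $|g-\nu|\leq2\Lambda\sqrt\nu$ and $x<g$.

\emph{Step 1: the ratio $r$ is close to one.} Direct calculation gives
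\begin{equation}\label{eq:ratio}
\left|\frac{r(x+1,g)}{r(x,g)}-1\right|=\left|\frac{g-x}{\nu-\mu}-1\right|
\leq\alpha(g):=\frac{2(|g-\nu|+\sqrt\nu)}{\nu}\leq\frac{6\Lambda}{\sqrt\nu}.
\end{equation}
The interval $\calT(\mu)$ has diameter at most $2a$, and $2a\alpha(g)=O(1/\Lambda)$. Hence $r(\cdot,g)$ varies on it by a factor $1+o(1)$.

The mean $g\mu/\nu$ of $R(\cdot|g)$ is at most $2\mu$ and lies within $a/2$ of $\mu$. By \eqref{eq:tail},
\begin{equation}\label{eq:rowsum}
1-\eta\leq\sum_{x\in\calT(\mu)}P_\mu(x)r(x,g)\leq1 .
\end{equation}
It follows that $r=1+o(1)$ uniformly, and that $r(\cdot,g)$ is $2\alpha(g)$-Lipschitz on $\calT(\mu)$.

Poisson splitting gives $P_\nu(g)r(x,g)=P_{\nu-\mu}(g-x)$. Since $|x-\mu|\leq\sqrt\nu$, another use of \eqref{eq:tail} shows that
\begin{equation}\label{eq:colsum}
r_1(x):=\E\,r(x,G)\quad\text{satisfies}\quad|r_1(x)-1|\leq\eta .
\end{equation}

\emph{Step 2: averaging $r$ over $Q$.} If $\phi$ is bounded and $1$-Lipschitz on $\mathbb Z_{\geq0}$, then
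\begin{equation}\label{eq:mgf}
\log\E_{P_\mu}e^{t(\phi-\E_{P_\mu}\phi)}\leq\mu t^2\qquad(|t|\leq1).
\end{equation}
To see this standard bound (cf.\ \cite{bl}), replace the Poisson variable by a sum of $N$ Bernoulli variables of mean $\mu/N$. The Doob martingale of $\phi$ has increments bounded by $1$, with conditional variances at most $\mu/N$. Apply $e^z\leq1+z+z^2$ for $|z|\leq1$, and let $N\to\infty$.

By \eqref{eq:mgf} and the variational formula for divergence, $|\E_Q\phi-\E_{P_\mu}\phi|\leq D/t+\mu t$ for $0<t\leq1$. This gives the bound $2\sqrt{\mu D}$ if $D\leq\mu$, and the bound $2D$ otherwise. If $\phi$ also has oscillation at most $2a$, then in both cases
\begin{equation}\label{eq:transport}
(\E_Q\phi-\E_{P_\mu}\phi)^2\leq4(\mu+a)D\leq8(\mu+\Lambda^2)D .
\end{equation}

Extend $r(\cdot,g)$ outside $\calT(\mu)$ by its value at the nearest endpoint. By \eqref{eq:rowsum}, the $P_\mu$-mean of the extension is within $\eta$ of $1$. Apply \eqref{eq:transport} to the extension divided by $2\alpha(g)$, and use $\E\,\alpha(G)^2\leq24/\nu$. For $r_2(g):=\sum_xQ(x)r(x,g)$, this gives
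\begin{equation}\label{eq:r2}
\E(r_2(G)-1)^2\leq C\,\frac{\mu+\Lambda^2}{\nu}\,D+\eta
\end{equation}
with an absolute constant $C$.

\emph{Step 3: a coupling.} Let $\bar r=\E_Qr_1=\E\,r_2(G)$, and define
\begin{equation}
\kappa(x,g)=r(x,g)+1-r_2(g)+\bar r-r_1(x).
\end{equation}
Then $\kappa=1+o(1)$ is positive. Its mean over $x\sim Q$ is $1$ for every $g$, and its mean over $G$ is $1$ for every $x$. Apply Jensen's inequality with the PMF $Q(\cdot)\kappa(\cdot,g)$, and average over $G$:
\begin{equation}
\E\log\sum_xR(x|G)f(x)\geq\E_Q\log f-D-\E_{Q\times\bar P_\nu}\left[\kappa\log\frac\kappa r\right].
\end{equation}
Finally, $\kappa\log(\kappa/r)\leq(\kappa-r)^2/r+\kappa-r$. By \eqref{eq:colsum}, the last expectation is therefore at most $4\,\E(r_2(G)-1)^2+\eta$. Now apply \eqref{eq:r2}.
\end{proof}

\subsection{Subsampling a block of reads}\label{sec:block}

Set
\begin{equation}
\lambda=\frac T{\log T},\qquad s_{\max}=\left\lfloor\tfrac18\log_2T\right\rfloor .
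\end{equation}
Fix a codeword PMF $p$. A \emph{cell} is a sequence of independent reads from $p$ whose length is Poisson with mean $n\Lambda^3$. Let $\PP$ be the law of independent cells.

For a \emph{scale} $s\in[s_{\max}]$, a \emph{block} consists of $2^s$ consecutive cells. We cut the block that ends with cell $t$ into \emph{segments}
\begin{equation}\label{eq:segments}
I_{t,0}=\{t\},\qquad I_{t,j}=\{t-2^j+1,\ldots,t-2^{j-1}\}\quad(1\leq j\leq s).
\end{equation}
Their chronological order is $j=s,s-1,\ldots,0$. Let $\bY_{t,j}$ be the content of segment $I_{t,j}$.

Under $\PP$, the type counts in this segment are independent Poisson variables with means $\mu_{ij}=|I_{t,j}|\,n\Lambda^3p(i)$. Given the count vector $\bx$, the reads are assigned to uniformly random cells of the segment and are uniformly ordered within each cell. This conditional law, denoted by $U(\cdot|\bx)$, does not depend on $p$.

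If $p(i)>0$, write $np(i)=\theta_iv_i$, where $v_i$ is an integer power of $2$ and $\theta_i\in[1,2)$. The \emph{database} $\bG=(G_{ij})$ has independent entries
\begin{equation}\label{eq:database}
G_{ij}\sim\bar P_{\nu_{ij}},\qquad\nu_{ij}=\theta_i\,\lambda\,2^{(j-s)/2}\left(v_i+\frac1\Lambda\right),\qquad0\leq j\leq s .
\end{equation}
If $p(i)=0$, put $v_i=0$ and $G_{ij}=0$.

Given a database $\bg$, we simulate a block as follows. In segment $j$, the count of type $i$ is binomial with parameters $g_{ij}$ and $\mu_{ij}/\nu_{ij}$, or zero if $v_i=0$. These counts are independent, and the reads are arranged according to $U$. Let $R(\cdot|\bg)$ be the resulting law. Since $\theta_i$ cancels in $\mu_{ij}/\nu_{ij}$, the kernel $R$ depends on $p$ only through $\bv=(v_1,\ldots,v_n)$.

We have $\mu_{ij}+\Lambda^2\leq2^{j+1}\Lambda^3(v_i+1/\Lambda)$. Using $\Lambda\leq T^{1/12}$ and $2^s\leq T^{1/8}$, we obtain
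\begin{equation}\label{eq:small}
\frac{\mu_{ij}+\Lambda^2}{\nu_{ij}}\leq\frac{2\Lambda^32^{(j+s)/2}}{\lambda}\leq2T^{-5/8}\log T\leq T^{-1/2}\leq\Lambda^{-6}.
\end{equation}
Thus Lemma \ref{lem:thin} applies to every type with $p(i)>0$. In segment $j$, its coefficient is at most $1+c_j$, where
\begin{equation}\label{eq:cj}
c_j=\frac{2C_0\Lambda^32^{(j+s)/2}}{\lambda}\leq c_s\leq\frac{C_0}{\sqrt T}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $A$ be a set of block contents. Let $Q$ be a law on $A$, absolutely continuous with respect to $\PP$, under which the count of type $i$ in segment $j$ always lies in $\calT(\mu_{ij})$. Then
\begin{equation}
-\E\log R(A|\bG)\leq\sum_{j=0}^s(1+c_j)\,\E_Q\log\frac{Q(\bY_{t,j}|\bY_{t,s},\ldots,\bY_{t,j+1})}{\PP(\bY_{t,j})}+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Inequalities of the form \eqref{eq:thin} can be composed. Suppose that one holds for $(P^{(1)},R_1,G_1)$ with coefficient $1+c$, and one for $(P^{(2)},R_2,G_2)$ with coefficient $1+c'$, where $G_1$ and $G_2$ are independent. For fixed $G_2$, apply the first to the marginal $Q_{X_1}$ and the function $x_1\mapsto\sum_{x_2}R_2(x_2|G_2)f(x_1,x_2)$. Then, for each $x_1$, apply the second to $Q_{X_2|X_1=x_1}$ and $f(x_1,\cdot)$. The result is
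\begin{align}
\E\log\sum_{x_1,x_2}R_1(x_1|G_1)R_2(x_2|G_2)f(x_1,x_2)
&\geq\E_Q\log f-(1+c)D(Q_{X_1}\|P^{(1)})\nonumber\\
&\quad-(1+c')\,\E_QD(Q_{X_2|X_1}\|P^{(2)})-\eta .\label{eq:compose}
\end{align}
The same argument applies to any number of factors, and the error terms add.

First compose over the types in segment $j$. By the chain rule, we obtain \eqref{eq:thin} for the count vector of the segment, with coefficient $1+c_j$.

Next let $f$ be a function of the content of the segment. Apply the inequality just obtained to $\tilde f(\bx)=\sum_{\by}U(\by|\bx)f(\by)$. By Jensen's inequality,
\begin{equation}
\log\tilde f(\bx)\geq\E_Q[\log f\,|\,\bx]-D(Q(\cdot|\bx)\|U(\cdot|\bx)).
\end{equation}
By the chain rule, \eqref{eq:thin} therefore holds for the content of the segment, with the same coefficient.

Finally, compose over the segments in chronological order, and let $f$ be the indicator of $A$. There are at most $n(s+1)$ error terms, so their sum is negligible.
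\end{proof}

\subsection{Choosing a time scale}

It suffices to treat decoders that write at most $n\sqrt T$ bits, with an estimate $\hat W$ that is any function of the tape. Indeed, consider a decoder as in Section \ref{sec:model}, and let $B'=\min\{B,\lfloor n\sqrt T\rfloor\}$. Fix the last $B-B'$ message bits to a value for which the error probability is at most $\varepsilon$, and stop writing after $B'$ bits. This requires a counter of $O(\log M)$ nats. The bound proved below gives $B'=O(n\log T)<\lfloor n\sqrt T\rfloor$, and hence $B'=B$.

Let $N=\lceil2K/(n\Lambda^3)\rceil$. Since $T\leq(K/n)\log(K+1)$, we have $2^{s_{\max}}\leq N\leq3K/(n\Lambda^3)$. Generate cells numbered $-N+1,\ldots,2N$. The decoder processes the first $K$ reads in cells $1,\ldots,N$, or all of them if there are fewer, and ignores everything else.

In the rest of this section, $Z_t$ is the state after cell $t$, augmented by the numbers of reads processed and bits written. Since $S\geq\log^3M$, it takes at most $e^{2S}$ values. For $t\leq0$ it is the initial state.

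Call a message \emph{good} if it is decoded correctly with probability at least $(1-\varepsilon)/2$. At least a fraction $(1-\varepsilon)/2$ of the messages are good. Fix a good message $w$, and take $p=p_w$. Let $\calE$ be the event that all of the following hold:
\begin{enumerate}
\item cells $1,\ldots,N$ contain at least $K$ reads;
\item $\hat W=w$;
\item in every interval of cells, the count of every type is typical for its mean.
\end{enumerate}
The first and third conditions fail with negligible probability, so $\PP[\calE]\geq(1-\varepsilon)/4$. Let $\QQ=\PP[\,\cdot\,|\calE]$. This law has finite support, and
\begin{equation}
D_0:=D(\QQ\|\PP)=\log\frac1{\PP[\calE]}=O(1).
\end{equation}
Entropies and mutual informations below are computed under $\QQ$.

Let $\bY_{t,j}^-$ be the content of all cells preceding $I_{t,j}$. For $t\in[2N]$ and $0\leq j\leq s_{\max}$, define
\begin{equation}
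\Delta_{t,j}=I(Z_t;\bY_{t,j}|\bY_{t,j}^-).
\end{equation}
The chain rule gives $\sum_j\Delta_{t,j}\leq H(Z_t)\leq2S$. Since $\sum_{s\geq j}2^{(j-s)/2}<4$,
\begin{equation}
\sum_{s=1}^{s_{\max}}\sum_{t=1}^{2N}\sum_{j=0}^s2^{(j-s)/2}\Delta_{t,j}\leq16NS .
\end{equation}
Hence there are a scale $s$ and a residue $\omega$ modulo $2^s$ such that the set $\calB=\{t\in[2N]:t\equiv\omega\pmod{2^s}\}$ satisfies
\begin{equation}
\sum_{t\in\calB}\sum_{j=0}^s2^{(j-s)/2}\Delta_{t,j}\leq\frac{16NS}{2^ss_{\max}}.
\end{equation}
Fix such a pair $(s,\omega)$, which may depend on $w$. By \eqref{eq:cj},
\begin{equation}\label{eq:scale}
\sum_{t\in\calB}\sum_{j=0}^sc_j\Delta_{t,j}\leq\frac{32C_0\Lambda^3NS}{\lambda s_{\max}}\leq\frac{96C_0\,n\log T}{s_{\max}}=O(n).
\end{equation}
This is the step at which the factor $\log T$ is gained.

\subsection{Simulating the decoder}

The blocks ending at the times $t\in\calB$ are disjoint and cover cells $1,\ldots,N$. Let $V_t$ be the string written during the block ending at $t$, and let $\Pi_t=(Z_t,V_t)$. The \emph{transcript} $\Pi=(\Pi_t)_{t\in\calB}$ determines $\hat W$.

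Given $\bg$, run the decoder on blocks drawn independently from $R(\cdot|\bg)$. The same database is used for all blocks. A transcript $\pi$ then has probability
\begin{equation}
R(\pi|\bg)=\prod_{t\in\calB}R(A_t|\bg),
\end{equation}
where $A_t$ is the set of block contents that produce $\pi_t$ from the preceding state.

For each value of $\Pi_{\leq t}$ in the support of $\QQ$, apply Lemma \ref{lem:block} to $A_t$ and to the conditional law of the block given that value. Averaging, with $\bG$ independent of $\Pi\sim\QQ$, and summing over $t$, we obtain
\begin{equation}\label{eq:sim}
-\E\log R(\Pi|\bG)\leq\sum_{t\in\calB}\sum_{j=0}^s(1+c_j)d_{t,j}+\eta,
\end{equation}
where
\begin{equation}
d_{t,j}=\E_\QQ\log\frac{\QQ(\bY_{t,j}|\bY_{t,s},\ldots,\bY_{t,j+1},\Pi_{\leq t})}{\PP(\bY_{t,j})}.
\end{equation}

To bound the right-hand side, define
\begin{equation}
e_{t,j}=\E_\QQ\log\frac{\QQ(\bY_{t,j}|\bY_{t,j}^-)}{\PP(\bY_{t,j})}\geq0 .
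\end{equation}
Since $\PP$ is a product law, the chain rule gives $\sum_{t\in\calB}\sum_je_{t,j}\leq D_0$. We also use the fact that such conditional divergences can only increase when the conditioning is refined.

Let $\bY_t$ be the whole block ending at $t$. The variable $\Pi_t$ is a function of $(\Pi_{<t},\bY_t)$, and $\Pi_{<t}$ is a function of the cells preceding the block. Therefore
\begin{equation}
\sum_jd_{t,j}=H(\Pi_t|\Pi_{<t})+\E_\QQ\log\frac{\QQ(\bY_t|\Pi_{<t})}{\PP(\bY_t)}\leq H(\Pi_t|\Pi_{<t})+\sum_je_{t,j},
\end{equation}
and so
\begin{equation}\label{eq:main}
\sum_{t\in\calB}\sum_jd_{t,j}\leq H(\Pi)+D_0 .
\end{equation}

For the terms weighted by $c_j$, refine the conditioning in $d_{t,j}$ to $(\bY_{t,j}^-,\Pi_t)$. This gives
\begin{equation}
d_{t,j}\leq e_{t,j}+\Delta_{t,j}+I(V_t;\bY_{t,j}|Z_t,\bY_{t,j}^-).
\end{equation}
The last terms sum over $j$ to at most $H(V_t)$. Assigning probability $2^{-2l-1}$ to each binary string of length $l$ shows that $H(V_t)\leq\log2+\E_\QQ|V_t|\log4$. Using \eqref{eq:scale} and the limit on the tape, we get
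\begin{equation}\label{eq:excess}
\sum_{t\in\calB}\sum_jc_jd_{t,j}\leq O(n)+c_s\left(D_0+|\calB|\log2+n\sqrt T\log4\right)=O(n).
\end{equation}
Here we used \eqref{eq:cj} and $|\calB|\leq3N/2^s$, which gives $c_s|\calB|=O(K/(n\lambda))=O(n(\log T)/S)=O(n)$.

Combining \eqref{eq:sim}, \eqref{eq:main} and \eqref{eq:excess} yields
\begin{equation}
\E\,D\big(\QQ_\Pi\,\big\|\,R(\cdot|\bG)\big)=-H(\Pi)-\E\log R(\Pi|\bG)\leq C_1n,
\end{equation}
where $C_1$ does not depend on $w$. Every transcript in the support of $\QQ_\Pi$ has $\hat W=w$. By the log-sum inequality, the divergence for a fixed $\bg$ is at least $-\log R(\hat W=w|\bg)$. Jensen's inequality now gives
\begin{equation}\label{eq:success}
\E\,R(\hat W=w|\bG)\geq e^{-C_1n}.
\end{equation}

\subsection{Counting the messages}

For $v>0$ and $g=(g_0,\ldots,g_s)$, define
\begin{equation}
F_\theta(g)=\prod_{j=0}^sP_{\theta\lambda2^{(j-s)/2}(v+1/\Lambda)}(g_j),\qquad
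F^*_{s,v}(g)=\max_{1\leq\theta\leq2}F_\theta(g).
\end{equation}
Let $F^*_{s,0}$ be the point mass at zero.

Under $F_\theta$, the sum $\sum_jg_j$ is Poisson with mean $\theta\nu_0$ for some $\nu_0\leq4\lambda(v+1/\Lambda)$, and $\partial_\theta\log F_\theta=(\sum_jg_j-\theta\nu_0)/\theta$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_gF^*_{s,v}(g)\leq1+\int_1^2\sum_g|\partial_\theta F_\theta(g)|\,\mathrm d\theta\leq1+2\sqrt{\lambda v}+2\sqrt{\lambda/\Lambda}.
\end{equation}
A nonzero $p(i)$ is at least $1/M$. Hence each $v_i$ is zero or a power of $2$ in $[n/(2M),n]$, which leaves $O(\log M)=O(\sqrt\Lambda)$ values. The sum of $\sqrt v\,e^{-v}$ over all integer powers of $2$ is finite, and $\lambda\geq\Lambda$. Therefore
\begin{equation}\label{eq:shtarkov}
\sum_ve^{-v}\sum_gF^*_{s,v}(g)=O(\sqrt\lambda).
\end{equation}

The conditioning in \eqref{eq:database} increases the probability of any database by a factor of at most $2$. Also, $\sum_iv_i\leq n$. Thus \eqref{eq:success} implies that every good message $w$, with its own $(s,\omega,\bv)$, satisfies
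\begin{equation}
e^{-C_1n}\leq2e^n\sum_{\bg}\left(\prod_{i=1}^ne^{-v_i}F^*_{s,v_i}(g_{i0},\ldots,g_{is})\right)R(\hat W=w|\bg).
\end{equation}
The simulation is determined by $(s,\omega,\bv,\bg)$. For each such tuple, the probabilities $R(\hat W=w|\bg)$ sum over $w$ to at most one. There are fewer than $2^{s_{\max}+1}$ pairs $(s,\omega)$. Summing over the good messages and applying \eqref{eq:shtarkov}, we conclude that
\begin{equation}
\frac{1-\varepsilon}2\,|\calC_M|\,e^{-C_1n}\leq2^{s_{\max}+2}\,e^n\big(O(\sqrt\lambda)\big)^n .
\end{equation}
Hence $\log|\calC_M|\leq\frac n2\log\lambda+O(n)$, and Theorem \ref{thm:large} is proved.

\section{Proof of Theorem \ref{thm:small}}\label{sec:proof2}

Recall that $\ell=\frac12\log(1/T)$. We have $\ell\to\infty$ and $\ell=O(\log M)$, and we must show that $\Psi=(1+o(1))\sqrt{2KS\ell}$. In this section, implied constants may also depend on the fixed parameters $\delta$ and $h$.

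\subsection{Achievability}

We use the parameters \eqref{eq:param2}. The number of molecules is $Jm\leq2\sqrt{KS}\leq M$. The number of possible triples is $Jm2^b\leq2ne^{-\delta\ell}\leq n$, so they can be represented by distinct types. The $J+h-1$ slots use at most $K$ reads.

The number of reads of a given piece in a given slot is binomial with mean $u=\Omega(\log^2M)$. Except with negligible probability, all these numbers lie in $[(1-\delta)u,(1+\delta)u]$. On this event, each read collected for a piece repeats an earlier one with conditional probability at most $2hu/m=o(1)$. By \eqref{eq:tail}, except with negligible probability, at least $(1-2\delta)hu$ distinct molecules of every piece are collected.

Choose the matrices $A_a$ independently and uniformly. The indices collected do not depend on the matrices or on the message. Given enough distinct molecules, the equations of a piece fail to determine it with probability at most $2^{B_0-(1-2\delta)hub}\leq2^{-\delta hub}$, which is negligible. Hence some choice of matrices has vanishing error probability.

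A piece in its $i$-th slot is allotted an $m$-bit table of the indices seen and room for $\lfloor(1+\delta)iu\rfloor$ payloads, kept in order of index. The total memory is at most
\begin{equation}
hm\log2+(1+\delta)\frac{h(h+1)}2\,ub\log2\leq o(S)+(1-\delta^2)S\leq S .
\end{equation}
Since $K/u\to\infty$, the log-cardinality is
\begin{equation}
JB_0\log2=(1+o(1))(1-3\delta)(1-\delta)\sqrt{\frac h{h+1}}\,\sqrt{2KS\ell}.
\end{equation}
Letting $\delta\to0$ and $h\to\infty$ sufficiently slowly proves the lower bound.

\subsection{Replacing conditioned reads by fresh reads}

A decoder may wait for favorable reads before writing. The reads that precede an output are then not distributed as fresh reads. The next lemma bounds the advantage that this can give.

A \emph{padded sample of length $r$} is a sequence $\bG=(G_1,\ldots,G_r)$ whose entries are independent given $W$. Each entry is a single read from $p_W$ with probability $1-\delta$, and an ordered pair of independent reads with probability $\delta$.

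\begin{lemma}\label{lem:fresh}
Let $(W,\bY)$, with $\bY\in[n]^r$, have a law $Q$ for which $D=\E\,D(Q_{\bY|W}\|p_W^{\otimes r})$ is finite. Then $(W,\bY)$ can be coupled with a padded sample $\bG$ of length $r$ so that
\begin{equation}
I(W;\bY|\bG)\leq1+\frac D\delta\big(8+10\log(n(r+1))\big).
\end{equation}
\end{lemma}

\begin{proof}
Draw $W$ and $\bG$, and construct $Y_1,\ldots,Y_r$ in order. At step $t$, write $p=p_W$ and $q=Q(\cdot|W,Y_1,\ldots,Y_{t-1})$, and let $d=D(q\|p)$. By the chain rule, the expectations of $d$ over the $r$ steps sum to $D$.

On the support of $p$, let $\zeta=q/p-1$. Let $\phi_0$ equal $\zeta$ where $|\zeta|\leq\delta/4$ and zero elsewhere, and let $\phi=\phi_0-\E_p\phi_0$. The inequality $(1+z)\log(1+z)-z\geq z^2/(2+2|z|)$ for $z\geq-1$ gives
\begin{equation}
\E_p\phi^2\leq4d,\qquad\E_p|\zeta-\phi_0|\leq10d/\delta .
\end{equation}
Since $\E_p\zeta=0$, the total variation distance between the PMFs $p(1+\phi)$ and $q$ is at most $10d/\delta$.

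If $G_t$ is a single read, select it, and let $A_t$ be a fair bit. If $G_t=(X,X')$, select $X$ with probability
\begin{equation}
\frac12+\frac{\phi(X)-\phi(X')}{2\delta}\in\left[\frac14,\frac34\right]
\end{equation}
and $X'$ otherwise, and let the bit $A_t$ record the choice. Given $W$ and the earlier steps, the selected read has law
\begin{equation}
(1-\delta)p+\delta p\,(1+\phi/\delta)=p(1+\phi).
\end{equation}
Use a maximal coupling to turn it into $Y_t\sim q$. Put $F_t=*$ if the read is unchanged, and $F_t=Y_t$ otherwise. Then $(W,\bY)\sim Q$, and $\bY$ is a function of $(\bG,A^r,F^r)$.

For any fixed PMF $\varrho$,
\begin{equation}
I(W;\bY|\bG)\leq I(W;A^r,F^r|\bG)\leq\E\log\frac{\Pr(A^r,F^r|W,\bG)}{\varrho(A^r,F^r)}.
\end{equation}
The numerator is the product of the transition probabilities used in the construction. Choose $\varrho$ to be a product law under which $A_t$ is fair, and $F_t$ equals $*$ with probability $r/(r+1)$ and is otherwise uniform on $[n]$.

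A bit with bias $z$ has divergence at most $4z^2$ from a fair bit. The expected contribution of $A_t$ is therefore at most $2\E_p\phi^2/\delta\leq8d/\delta$. Bounding the transition probability of $F_t$ by one, its expected contribution is at most $1/r+(10d/\delta)\log(n(r+1))$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{Converse}

Consider a code with error probability at most $\varepsilon$. There are $n^K$ read sequences, so $(1-\varepsilon)2^B\leq n^K$ and $\log(B+1)=O(\log M)$.

Divide the reads into $N=\lceil K/\tau\rceil$ slots of length
\begin{equation}
\tau=\left\lceil\frac1h\sqrt{2KS/\ell}\right\rceil .
\end{equation}
Both $\tau$ and $N$ tend to infinity. Complete the last slot, and add $h$ slots before the first, using further reads from $p_W$ that the decoder ignores. Here $Z_t$ denotes the state after slot $t$. It is constant for $t\leq0$.

When decoding succeeds, the numbers of bits written in the $N$ slots sum to $B$. There are at most $(B+1)^N$ such schedules. Let $\calE$ be the event of success with the most likely one, and let $\QQ$ be the joint law of the message and the reads given $\calE$. Then
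\begin{equation}
D_0:=D(\QQ\|\PP)=\log\frac1{\PP[\calE]}=O(N\log M).
\end{equation}
All entropies below are computed under $\QQ$. By data processing, $H(W)\geq\log|\calC_M|-D_0$. The schedule cuts $W$ at fixed positions into pieces $W_1,\ldots,W_N$, some possibly empty, and $W_k$ is written during slot $k$.

Let $\bY_{k,i}$ be the reads in slots $k-i+1,\ldots,k$. Under $\QQ$, the piece $W_{t+i}$ is a function of $Z_t$ and $\bY_{t+i,i}$. Hence, summing over the $i\in[h]$ for which $t+i\in[N]$,
\begin{equation}
\sum_iH(W_{t+i}|W_{<t+i},\bY_{t+i,i})=\sum_iI(Z_t;W_{t+i}|W_{<t+i},\bY_{t+i,i})\leq H(Z_t).
\end{equation}
The inequality is the chain rule, revealing $W_{\leq t}$, then slot $t+1$, then $W_{t+1}$, then slot $t+2$, and so on. Summing over $t=1-h,\ldots,N-1$ gives
\begin{equation}\label{eq:area}
\sum_{i=1}^h\sum_{k=1}^NH(W_k|W_{<k},\bY_{k,i})\leq NS .
\end{equation}

Fix $i$, and let $D_{k,i}=\E_\QQ D(\QQ_{\bY_{k,i}|W}\|p_W^{\otimes i\tau})$. As $k$ ranges over one residue class modulo $i$, the windows $\bY_{k,i}$ are disjoint. Divergence from a product law is superadditive, so $\sum_kD_{k,i}\leq iD_0$.

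For each $k$, Lemma \ref{lem:fresh} couples $(W,\bY_{k,i})$ with a padded sample $\bG$ of length $i\tau$. In this coupling,
\begin{align}
H(W_k|W_{<k},\bG)&\leq H(W_k|W_{<k},\bY_{k,i})+I(W;\bY_{k,i}|\bG)\nonumber\\
&\leq H(W_k|W_{<k},\bY_{k,i})+1+O(D_{k,i}\log M).
\end{align}
The couplings differ, but the law of $(W,\bG)$ is the same for every $k$. The left-hand sides therefore sum to $H(W|\bG)$, and
\begin{equation}\label{eq:equiv}
\sum_{k=1}^NH(W_k|W_{<k},\bY_{k,i})\geq\log|\calC_M|-I(W;\bG)-O(N\log^2M).
\end{equation}

The padded sample contains $r'\geq\tau$ reads, where $\E r'=(1+\delta)i\tau$. The positions of its pairs are independent of $W$. Given these positions, the count vector is sufficient for $W$. Hence
\begin{equation}\label{eq:info}
I(W;\bG)\leq\E\log\binom{r'+n-1}{r'}\leq(1+\delta)i\tau\log\left(e\left(1+\frac n\tau\right)\right)\leq(1+\delta+o(1))\,i\tau\ell,
\end{equation}
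where the last step uses $n/\tau\leq h\sqrt\ell\,e^\ell$.

Substitute \eqref{eq:equiv} and \eqref{eq:info} into \eqref{eq:area}, and divide by $h$. Since $\log^2M=o(S)$,
\begin{align}
\log|\calC_M|&\leq(1+o(1))\frac{NS}h+(1+\delta+o(1))\frac{(h+1)\tau\ell}2\nonumber\\
&=\left(\frac12+\frac{(1+\delta)(h+1)}{2h}+o(1)\right)\sqrt{2KS\ell}.
\end{align}
Since $\delta$ may be arbitrarily small and $h$ arbitrarily large, Theorem \ref{thm:small} follows.

\section{Summary and Future Work}\label{sec:summary}

We have quantified the cost of one-pass decoding with limited memory over the noiseless shuffling-sampling channel. Under the conditions of Theorem \ref{thm:large}, counting one group of types at a time is optimal within $O(n)$ nats. Under those of Theorem \ref{thm:small}, staggered indexing is asymptotically optimal. In particular, the count vector stored by the decoders of \cite{source,su} has the least possible order of size for any one-pass decoder that comes within $O(n)$ nats of the unconstrained optimum.

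Our theorems leave out memories below $\log^3M$ and the window in which $T$ is bounded away from zero but smaller than $\log^{24}M$. The coefficient of $n$ in Theorem \ref{thm:large} is also open. Our inner codes are obtained by random selection, and it would be useful to have explicit versions whose descriptions and computations fit within the same memory. Finally, one may ask how the trade-off changes with noisy sequencing, or when several passes over the same reads are allowed.

\begin{thebibliography}{99}

\bibitem{church}
G.~M. Church, Y.~Gao, and S.~Kosuri, ``Next-generation digital information storage in DNA,'' \emph{Science}, vol.~337, no.~6102, p.~1628, 2012.

\bibitem{monograph}
I.~Shomorony and R.~Heckel, ``Information-theoretic foundations of DNA data storage,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~19, no.~1, pp.~1--106, 2022.

\bibitem{models}
I.~Shomorony and R.~Heckel, ``DNA-based storage: Models and fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, 2021.

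\bibitem{gerzon}
Y.~Gerzon, I.~Shomorony, and N.~Weinberger, ``Capacity of frequency-based channels: Encoding information in molecular concentrations,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~8, pp.~5788--5808, 2025.

\bibitem{source}
R.~Tamir, N.~Weinberger, and A.~Guill\'en i F\`abregas, ``DNA storage in the short molecule regime,'' arXiv:2511.14284, 2025.

\bibitem{su}
B.-Y. Su, H.-P. Wang, and V.~Guruswami, ``Frequency coding over noisy sampling,'' arXiv:2608.00539, 2026.

\bibitem{ggs}
M.~Gupta, V.~Guruswami, and M.~Singhal, ``Tight bounds for stream decodable error-correcting codes,'' arXiv:2407.06446, 2024.

\bibitem{borodin}
A.~Borodin and S.~Cook, ``A time-space tradeoff for sorting on a general sequential model of computation,'' \emph{SIAM J. Comput.}, vol.~11, no.~2, 1982.

\bibitem{beame}
P.~Beame, ``A general sequential time-space tradeoff for finding unique elements,'' \emph{SIAM J. Comput.}, vol.~20, no.~2, 1991.

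\bibitem{bgw}
M.~Braverman, S.~Garg, and D.~P. Woodruff, ``The coin problem with applications to data streams,'' in \emph{Proc. IEEE FOCS}, 2020.

\bibitem{multipass}
M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P. Woodruff, and J.~Zhang, ``A new information complexity measure for multi-pass streaming with applications,'' arXiv:2403.20283, 2024.

\bibitem{dgkr}
I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, and S.~Rao, ``Communication and memory efficient testing of discrete distributions,'' arXiv:1906.04709, 2019.

\bibitem{noisy}
Y.~Gerzon, I.~Shomorony, and N.~Weinberger, ``On the capacity of noisy frequency-based channels,'' arXiv:2601.10329, 2026.

\bibitem{concat}
R.~Tamir, N.~Weinberger, and A.~Guill\'en i F\`abregas, ``Concatenated codes for short-molecule DNA storage with sequencing channels of positive zero-undetected-error capacity,'' arXiv:2602.12800, 2026.

\bibitem{bz}
M.~Braverman and O.~Zamir, ``Optimality of frequency moment estimation,'' in \emph{Proc. ACM STOC}, 2025.

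\bibitem{shtarkov}
Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.

\bibitem{mos}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, no.~3, 2013.

\bibitem{lhv}
J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, no.~2, 2019.

\bibitem{lo}
J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, 2020.

\bibitem{blanc}
G.~Blanc, ``Subsampling suffices for adaptive data analysis,'' in \emph{Proc. ACM STOC}, 2023.

\bibitem{tw}
H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.

\bibitem{bl}
S.~G. Bobkov and M.~Ledoux, ``On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures,'' \emph{J. Funct. Anal.}, vol.~156, no.~2, pp.~347--365, 1998.

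\end{thebibliography}

\end{document}
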